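# Minimal Representation of Random Polyhedral Sets with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Telgen, a linear system without redundant constraints and implicit equalities is a shortest description of its feasible set in the given variables. We ask when auxiliary variables permit a shorter one. Consider $m$ inequalities in $n$ variables whose half-spaces contain the unit ball and touch it at independent, uniformly distributed points. For absolute constants $c,C>0$, the following statements hold with probability tending to one as $n\to\infty$. If $n\le m\le cn^{5/2}(\log n)^{-7/2}$, not a single constraint can be saved. If $n^C\le m\le e^n$, the feasible set has an exact description by at most $m\exp(-c(\log m)^2/n)$ constraints. If $n\le m\le\exp(c\sqrt n)$, every description has at least $m/n^2$ constraints. For such systems, savings therefore begin at a polynomial number of constraints, and savings by a factor superpolynomial in $n$ begin at $m=\exp(n^{1/2+o(1)})$.

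**Key Words.** Minimal representation, systems of linear constraints, auxiliary variables, extension complexity, random polytopes.

## 1. Introduction

The number of linear constraints needed to describe a polyhedron has been studied under two different rules. Under the older rule, the variables are fixed. This case was settled by Telgen (Ref. 1): a system is as short as possible exactly when it has no redundant constraints and no implicit equalities. He also showed that an invertible linear change of variables brings no real gain.

Under the newer rule, whose systematic study began with Yannakakis (Ref. 2), auxiliary variables may be added, and the polyhedron is recovered by projection. This is known to pay for many highly structured polyhedra. It also pays for all polygons with at least seven edges (Ref. 3), and for random polytopes of fixed dimension (Ref. 4). The construction in the last case rests on clusters of nearly parallel constraints. A typical system with many variables and subexponentially many constraints has no such clusters, so one might expect its minimal representation to remain minimal under the newer rule.

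We show that this expectation is correct up to a polynomial number of constraints and false for larger polynomial numbers. We consider systems of the form

$$Bx\le \mathbf 1,\qquad B\in R^{m\times n},\quad x\in R^n, \tag{1}$$

where $\mathbf 1$ is a vector of ones. We write $B_i$ for the $i$th row, and

$$S=\{x\in R^n\mid Bx\le\mathbf 1\},\qquad s(x)=\mathbf 1-Bx,\qquad L=\log m .$$

The least number of constraints describing $S$ with auxiliary variables is denoted by $\operatorname{xc}(S)$.

The system (1) is called *random* if its rows are independent and uniformly distributed on the unit sphere. Almost surely, the point $B_i^T$ then satisfies the $i$th constraint with equality and all others strictly, while the origin satisfies all constraints strictly. By Telgen's theorem, a random system is thus a minimal representation. Our main theorem states that, for a random system, with probability tending to one,

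$$\begin{aligned}
\operatorname{xc}(S)&=m, &&\text{if } n\le m\le cn^{5/2}(\log n)^{-7/2},\\
\operatorname{xc}(S)&\le m\exp(-cL^2/n)<m, &&\text{if } n^C\le m\le e^n,\\
\operatorname{xc}(S)&\ge m/n^2, &&\text{if } n\le m\le \exp(c\sqrt n).
\end{aligned}$$

Section 2 translates the problem into one about slack vectors. Section 3 contains the construction behind the upper bound. It applies to any sufficiently large system, random or not, that satisfies the two geometric conditions of Theorem 3.1. In Section 4, we turn to random systems and prove the main theorem. The last section compares the results with earlier work and states what remains open.

Throughout, $c$ and $C$ are positive absolute constants, and $n$ is assumed to exceed a sufficiently large absolute constant. *With high probability* means with probability tending to one as $n\to\infty$, uniformly for $m$ in the stated range. The Euclidean norm is $|\cdot|$. The operator and Frobenius norms of matrices are $\|\cdot\|$ and $\|\cdot\|_F$.

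We use the inequalities of Hoeffding and Chernoff freely. We also use that a subset of a ball of radius $R$ in a $d$-dimensional normed space contains an $\epsilon$-net of at most $(1+2R/\epsilon)^d$ points, and that a standard Gaussian vector $g\in R^d$ satisfies

$$\Pr(|g|^2\le d/2)\le e^{-d/16},\qquad \Pr(|g|^2\ge 4d)\le e^{-d/2}. \tag{2}$$

## 2. Auxiliary Variables

**Definition 2.1.** An *extended representation* of $S$ is a finite system of linear equalities and inequalities in $x$ and further variables, whose solution set projects onto $S$. The least total number of constraints in such a system is $\operatorname{xc}(S)$.

For a set $I$ of rows, let $s_I(x)$ be the corresponding part of the slack vector $s(x)$.

**Definition 2.2.** Let $F\subset S$. A *generating set for $I$ on $F$* is a finite set of nonnegative vectors in $R^I$ such that $s_I(x)$ is a nonnegative combination of them for every $x\in F$. When $F$ is not mentioned, $F=S$. When $I$ is not mentioned, it consists of all rows.

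**Lemma 2.1.** (*Factorization Lemma, Ref. 2.*) If there is a generating set of $r$ vectors, then $\operatorname{xc}(S)\le r$. If the system (1) has no redundant constraints, then there is a generating set of at most $\operatorname{xc}(S)$ vectors.

**Proof.** Let the columns of $U$ form a generating set. Then $S$ is the projection of the solution set of

$$Bx+U\lambda=\mathbf 1,\qquad \lambda\ge0 .$$

Since $S$ has interior points, the solution space of the equalities projects onto $R^n$. It can therefore be parametrized by $x$ and some free variables. After this substitution, only the $r$ inequalities remain.

Conversely, take a shortest extended representation. Each function $s_i$ has minimum zero on its solution set. By linear programming duality, $s_i$ is equal on that set to a nonnegative combination of the slacks of the inequalities. The multipliers belonging to one inequality form a vector in $R^m$, and these vectors are a generating set. □

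The proof also shows that it makes no difference whether equalities are counted. Thus $\operatorname{xc}(S)$ is the usual extension complexity.

Our lower bounds come from averaging over a Gaussian cloud of feasible points. Let $u_1,\dots,u_r$ be nonzero vectors forming a generating set for $I$ on $F$, and write

$$s_i(x)=\sum_w u_w(i)\lambda_w(x),\qquad i\in I,\quad x\in F. \tag{3}$$

We take the nonnegative coefficient vector of least norm, which depends measurably on $x$.

Let $\xi$ be a standard Gaussian vector in a $d$-dimensional subspace $E$ of $R^n$, and let $a_i$ be the orthogonal projection of $B_i^T$ on $E$. Let $y\in S$ and $\sigma>0$, and let $\Omega=-\Omega$ be a Borel subset of $E$ such that

$$y+\sigma\xi\in F\quad\text{and}\quad s_i(y+\sigma\xi)\le2,\qquad \forall \xi\in\Omega,\ \forall i\in I.$$

Define

$$M=\mathbb E[\xi\xi^T1_\Omega],\qquad \Lambda_w=\mathbb E[\lambda_w(y+\sigma\xi)1_\Omega],\qquad p_{iw}=u_w(i)\Lambda_w .$$

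Indices with $\Lambda_w=0$ are omitted. Let $b_w$ and $\Sigma_w$ be the mean and covariance of the probability measure with density $\lambda_w(y+\sigma\xi)1_\Omega/\Lambda_w$ relative to the law of $\xi$.

**Lemma 2.2.** (*Averaging Lemma.*) For all $i\in I$,

$$\sum_wp_{iw}=s_i(y)\Pr(\Omega),\qquad \sum_wp_{iw}b_w=-\sigma Ma_i,\qquad \sum_wp_{iw}(\Sigma_w+b_wb_w^T)=s_i(y)M. \tag{4}$$

Whenever $p_{iw}>0$,

$$|b_w|^2+(\operatorname{tr}\Sigma_w-d-\log\det\Sigma_w)\le2\log(2/p_{iw}), \tag{5}$$

and the term in parentheses on the left is nonnegative. All eigenvalues of $M$ lie between $1-\sqrt{3(1-\Pr(\Omega))}$ and $1$.

**Proof.** Substitute $x=y+\sigma\xi$ in (3), multiply by $1$, $\xi$, and $\xi\xi^T$, and integrate over $\Omega$. Odd terms vanish by symmetry, which gives (4).

Since $u_w(i)\lambda_w\le2$ on $\Omega$, the density defining $b_w$ and $\Sigma_w$ is at most $2/p_{iw}$. Its relative entropy with respect to the law of $\xi$ is therefore at most $\log(2/p_{iw})$. Among measures with given mean and covariance, the Gaussian one has the least relative entropy, namely half the left-hand side of (5). The term in parentheses is nonnegative because $t-1-\log t\ge0$.

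Finally, for a unit vector $\theta\in E$, the Cauchy–Schwarz inequality gives

$$\mathbb E[(\theta^T\xi)^2(1-1_\Omega)]\le\sqrt{3(1-\Pr(\Omega))}.\qquad\square$$

Together with (5), we shall use the entropy bound

$$\sum_{w=1}^r t_w\log(1/t_w)\le\log(r+1),\qquad\text{if } t_w\ge0,\quad \sum_wt_w\le1. \tag{6}$$

## 3. Compression

We construct a small generating set in two stages. First, the slack vector of a large group of rows is generated cheaply at those points where all its entries are close to one. Then a pool of vectors, shared by many groups, takes care of the few groups for which this fails at a given point. The second stage makes the representation exact.

The first lemma replaces a point by a Gaussian cloud drawn from a fixed finite set. In this section, $\zeta$ is a standard Gaussian vector in $R^n$.

**Lemma 3.1.** (*Dictionary Lemma.*) Let $1\le R\le n$ and $0<K\le n$. Let $\Phi$ be a family of at most $e^n$ seminorms on $R^n$, each satisfying

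$$\varphi(z)\le2|z|,\qquad \mathbb E\varphi(K\zeta)\le1/100 .$$

Then there is a set $Z$ of at most $n^{10}\exp(R^2/K^2)$ points such that every $x$ with $|x|\le R$ can be written as

$$x=\sum_{z\in Z}\mu_zz,\qquad \mu_z\ge0,\qquad \sum_{z\in Z}\mu_z\varphi(z)\le\varphi(x)+3/100,\quad\forall\varphi\in\Phi .$$

**Proof.** Take an $n^{-2}$-net of the ball of radius $R$, with at most $(3n^3)^n$ points. For a net point $x_0$, let $\nu$ be the law of $x_0+K\zeta$ conditioned on

$$|x_0^T\zeta|\le2R,\qquad|\zeta|\le2\sqrt n .$$

This event is symmetric and, by Chebyshev's inequality, has probability at least $1/2$. Hence $\nu$ has mean $x_0$, and the $\nu$-mean of $\varphi(z-x_0)$ is at most $2/100$. The density of $\nu$ relative to the law of $K\zeta$ is at most

$$2\exp\big(R^2/(2K^2)+2R/K\big)\le W,\qquad W=15\exp(R^2/K^2).$$

Let $z_1,z_2,\dots$ be independent copies of $K\zeta$, the same for all net points. For a given $x_0$, accept each $z_j$ with probability equal to the density at $z_j$ divided by $W$. The acceptance probability is $1/W$, and the accepted points are independent with law $\nu$. Put $t=n^9$. Except with probability $e^{-t}$, at least $t$ of the first $\lceil4Wt\rceil$ points are accepted.

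On the support of $\nu$, each coordinate of $z-x_0$ and each value $\varphi(z-x_0)$ ranges over an interval of length at most $4n^{3/2}$. By Hoeffding's inequality, the average of any one of them over the first $t$ accepted points is within $n^{-2}$ of its mean, except with probability $2e^{-n^2/8}$. The union bound shows that one outcome serves all net points, all coordinates, and all seminorms. Let $Z$ consist of the first $\lceil4Wt\rceil$ points of this outcome and the $2n$ vectors $\pm e_l$.

Given $x$, take a nearest net point $x_0$ and give weight $1/t$ to each of its $t$ accepted points. Their mean differs from $x$ by a vector of $\ell_1$-norm at most $2/n$, which we express by means of the $\pm e_l$. Then

$$\sum_z\mu_z\varphi(z)\le\varphi(x_0)+2/100+n^{-2}+4/n\le\varphi(x)+3/100 .\qquad\square$$

The saving itself is made in small blocks of rows.

**Lemma 3.2.** (*Block Lemma.*) For each $K>0$, there are integers $1\le k'<k$ with

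$$(k'+\tfrac12)/k\le\exp(-10^{-7}K^{-2}),\qquad k\le\max\{\exp(K^{-2}),\,4\cdot10^6K^2\}, \tag{7}$$

and with the following property. For every matrix $A$ with $k$ rows of length at most one, there are a subspace $V\subset R^k$ containing $\mathbf 1$, a set of $k'$ nonnegative vectors in $R^k$, and a map $v$ from $R^n$ to the nonnegative vectors of $R^k$, such that:

(i) every vector in $V$ with all entries in $[2/5,3/5]$ is a nonnegative combination of the $k'$ vectors;

(ii) $Az+v(z)\in V$ for all $z$;

(iii) $\varphi(z)=\|v(z)\|_\infty$ is a seminorm, with $\varphi(z)\le2\|Az\|_\infty$ and $\mathbb E\varphi(K\zeta)\le1/100$.

**Proof.** First, suppose that $K\le10^{-3}$. Take

$$k'=1,\qquad k=\lfloor\tfrac12\exp(10^{-5}K^{-2})\rfloor .$$

Since $10^{-5}K^{-2}\ge10$, the bounds (7) hold. Let $V$ be spanned by the single vector $\mathbf 1$, and let

$$v(z)=(\max_iA_iz)\mathbf 1-Az .$$

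Then (i) and (ii) are clear. Moreover, $\varphi(z)=\max_iA_iz-\min_iA_iz$, so that

$$\mathbb E\varphi(K\zeta)\le2K\sqrt{2\log(2k)}\le1/100 .$$

Now, suppose that $K>10^{-3}$. Take

$$D=\lceil(200K)^2\rceil,\qquad k'=2D,\qquad k=2D+1 .$$

Then $k\le4\cdot10^6K^2$, and (7) follows from $(k'+\frac12)/k=1-1/(2k)$.

Call one row $0$, and divide the others into sets $J_1,J_2$ of size $D$. Let $\delta$ be the mean of the rows in $J_1$ minus the mean of the rows in $J_2$. Pairing the rows and splitting each pair at random gives $\mathbb E|\delta|^2\le4/D$. We may therefore assume that $|\delta|\le2/\sqrt D$.

Let $V$ consist of the vectors having equal means over $J_1$ and $J_2$. The $k'$ vectors are

$$e_j+(1/D)\mathbf 1_{J_2}+(2/D)e_0,\quad j\in J_1,\qquad\qquad e_j+(1/D)\mathbf 1_{J_1},\quad j\in J_2 .$$

A vector $u\in V$ with common mean $\bar u$ is their combination with coefficients

$$u_j-\bar u+u_0/2,\quad j\in J_1,\qquad\qquad u_j-u_0/2,\quad j\in J_2 .$$

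These are nonnegative if all entries of $u$ lie in $[2/5,3/5]$, which proves (i).

Put $v(z)=(\delta z)\mathbf 1_{J_2}$ if $\delta z\ge0$, and $v(z)=-(\delta z)\mathbf 1_{J_1}$ otherwise. Then (ii) holds, and $\varphi(z)=|\delta z|$. Finally,

$$\mathbb E\varphi(K\zeta)\le2K/\sqrt D\le1/100.\qquad\square$$

Property (i) is of no use for a block containing a tight constraint. The next lemma deals with this, at a cost that is negligible when the groups are large and numerous.

**Lemma 3.3.** (*Repair Lemma.*) Let the entries of $B$ lie in $[-1,1]$, let $\|x\|_1\le\rho$ on $S$, and let $q\ge4N(1+4\rho)$ be a prime. Let $I$ be the union of $q^3$ disjoint groups of $h$ rows each. Suppose that each group $J$ is supplied with $r$ nonnegative vectors in $R^J$. Suppose further that, for every $x\in S$, the vector $s_J(x)-\frac12\mathbf 1$ is a nonnegative combination of these vectors for all but at most $N$ of the groups. Then $I$ has a generating set of at most

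$$q^3(r+1+2nq)+q^2h$$

vectors.

**Proof.** Label the groups by the polynomials $f$ of degree at most two over the field with $q$ elements. Label the rows of group $f$ by $(f,j)$, $1\le j\le h$. A *class* is a set $\{f\mid f(\alpha)=\beta\}$, with $\alpha,\beta$ in the field. There are $q^2$ classes, each group lies in $q$ of them, and two different groups share at most two.

We use three kinds of nonnegative vectors, all zero outside the rows mentioned.

(a) For each group, take its $r$ given vectors and the vector of ones on that group.

(b) For each class $\Gamma$ and each $j$, take the vector with entry one in the rows $(f,j)$, $f\in\Gamma$.

(c) For each group $f$, class $\Gamma\ni f$, coordinate $l$, and sign $\pm$, take the vector with entry

$$2\pm\big(B_{(f,j),l}-B_{(f',j),l}\big)$$

in each row $(f',j)$ with $f'\in\Gamma$ and $f'\ne f$.

Their total number is as stated.

Fix $x\in S$, and call its exceptional groups *bad*. Each bad group $f$ lies in at least $q-2N\ge q/2$ classes containing no other bad group. For such a class $\Gamma$, combine its vectors (b) with the coefficients $s_{(f,j)}(x)\ge0$. Add, for every $l$, the vector (c) belonging to $f$, $\Gamma$, $l$ and the sign of $x_l$, with coefficient $|x_l|$.

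In row $(f,j)$, the result is $s_{(f,j)}(x)$. In row $(f',j)$ of another group of $\Gamma$, it is

$$s_{(f,j)}(x)+2\|x\|_1+B_{(f,j)}x-B_{(f',j)}x=s_{(f',j)}(x)+2\|x\|_1 .$$

Average this vector over the admissible classes $\Gamma$, and sum over the bad groups $f$. The sum agrees with $s(x)$ on every bad group. On any other group $J$, it equals

$$\theta\big(s_J(x)+2\|x\|_1\mathbf 1\big),\qquad\text{for some } 0\le\theta\le4N/q .$$

What remains to be generated on $J$ is

$$(1-\theta)\big(s_J(x)-\tfrac12\mathbf 1\big)+\tfrac12\big(1-\theta-4\theta\|x\|_1\big)\mathbf 1 .$$

Both coefficients are nonnegative, since $\theta(1+4\rho)\le1$. Hence the vectors (a) suffice. □

Combining the three lemmas gives the following result, in which no randomness is assumed.

**Theorem 3.1. Compression Theorem.** Let $n^{300}\le H\le m\le e^n$ and $1\le R\le n$. Suppose that the rows of the system (1) have length at most one, and that every $x\in S$ satisfies:

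(i) $|x|\le R$;

(ii) $|B_ix|>1/100$ for at most $m/H$ rows.

Then, with $c_0=10^{-9}$,

$$\operatorname{xc}(S)\le m\,H^{-c_0/R^2}.$$

**Proof.** Define $K$ by

$$\exp(R^2/K^2)=H^{1/100}.$$

Then $K\le n$, and the integers $k',k$ of the block lemma satisfy $k\le H^{1/100}$. Choose a prime $q$ and a multiple $h$ of $k$ with

$$H^{1/20}\le q\le2H^{1/20},\qquad H^{1/5}\le h\le2H^{1/5}.$$

Note that $q^3h\le\sqrt H$.

Order the rows at random and cut them into *batches* of $q^3h$ rows, leaving fewer than $\sqrt H$ rows over. Let

$$D(x)=\{i\mid |B_ix|>1/100\}.$$

By the Sauer–Shelah lemma, half-spaces cut at most $(m+1)^{n+1}$ subsets from $m$ points of $R^n$. Hence there are at most $(m+1)^{2n+2}\le e^{3n^2}$ different sets $D(x)$. For fixed $x\in S$, a fixed batch contains $n^2$ elements of $D(x)$ with probability at most

$$(q^3h/H)^{n^2}\le H^{-n^2/2}.$$

We can therefore fix an order in which every batch meets every $D(x)$, $x\in S$, in fewer than $n^2$ rows.

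Cut each batch into $q^3$ groups of $h$ rows, and each group into blocks of $k$ rows. Apply the block lemma to every block. Then apply the dictionary lemma to all the resulting seminorms, obtaining a set $Z$ with

$$|Z|\le n^{10}H^{1/100}\le H^{1/20}.$$

Supply each group with the $k'$ vectors of each of its blocks. In addition, for each $z\in Z$, supply it with the single vector that equals $v(z)$ on each of its blocks. This makes $r=hk'/k+|Z|$ vectors per group.

Let $x\in S$, written as $\sum_z\mu_zz$ according to the dictionary lemma, and let $J$ be a group disjoint from $D(x)$. On a block of $J$ with matrix $A$, consider

$$\tfrac12\mathbf 1-Ax-\sum_z\mu_zv(z)=\tfrac12\mathbf 1-\sum_z\mu_z\big(Az+v(z)\big).$$

This vector lies in $V$, and its entries differ from $1/2$ by at most

$$\|Ax\|_\infty+\varphi(x)+3/100\le6/100 .$$

It is therefore a nonnegative combination of the $k'$ vectors of the block. The coefficients $\mu_z$ are the same for all blocks, so $s_J(x)-\frac12\mathbf 1$ is a nonnegative combination of the $r$ vectors of $J$.

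The repair lemma now applies to every batch, with $N=n^2$ and $\rho=n^{3/2}$. Extend the resulting vectors by zeros, and use a unit vector for each row left over. This gives a generating set of size at most

$$m\Big(\frac{k'}{k}+\frac{|Z|+1+2nq}{h}+\frac1q\Big)+\sqrt H\le m\Big(\frac{k'}k+3H^{-1/20}\Big)\le m\,\frac{k'+\frac12}{k}.$$

The assertion follows from (7) and the factorization lemma. □

## 4. Random Systems

From now on, the system (1) is random. We need four lemmas. The first verifies the conditions of the compression theorem.

**Lemma 4.1.** Let $n^4\le m\le e^n$ and $\gamma=10^{-7}$. With high probability, conditions (i) and (ii) of Theorem 3.1 hold with

$$R=8\sqrt{n/L},\qquad H=m^\gamma .$$

**Proof.** Put $t=\frac14\sqrt{L/n}\le\frac14$. For a unit vector $\theta$, the density of $B_i\theta$ at $u\in(-1,1)$ is at least $\frac12(1-u^2)^{(n-3)/2}$. Integration over $[t,2t]$ gives

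$$\Pr(B_i\theta\ge t)\ge(t/2)e^{-4nt^2}=(t/2)m^{-1/4}\ge m^{-1/2}.$$

Take a $(t/2)$-net of the unit sphere with at most $(17\sqrt n)^n$ points. Except with probability $(17\sqrt n)^ne^{-\sqrt m}$, every net point $\theta$ has $\max_iB_i\theta\ge t$. Then $\max_iB_ix\ge t|x|/2$ for all $x$, which proves (i).

Next, take a $(1/200)$-net of the ball of radius $R$, with at most $(401R)^n$ points. For a net point $x_0$, the standard estimate $\Pr(|B_i\theta|>u)\le2e^{-nu^2/2}$ gives

$$\Pr(|B_ix_0|>1/200)\le2m^{-1/5120000}\le\tfrac12m^{-\gamma}.$$

More than $m^{1-\gamma}$ rows have this property with probability at most $\exp(-m^{1-\gamma}/6)$. The union bound over the net proves (ii). □

The next two lemmas concern the faces

$$F_T=\{x\in S\mid B_jx=1,\ \forall j\in T\}.$$

We call $y$ a *center* for the set of rows $T$ if

$$B_jy=1,\quad\forall j\in T,\qquad\qquad|B_iy|\le1/2,\quad\forall i\notin T .$$

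The following lemma is a standard consequence of the restricted isometry property (Ref. 5).

**Lemma 4.2.** There is a constant $0<c_1\le1/8$ with the following property. If $n\le m\le n^3$ and $k=\lfloor c_1n/L\rfloor$, then with high probability every set of at most $2k$ rows has a center.

**Proof.** For $c_1$ small enough, with high probability the Gram matrix of every $4k$ rows has all its eigenvalues in $[3/4,5/4]$ (Ref. 6, Theorem 5.65).

Let $B^Tv=0$. Write $v=v^0+v^1+\cdots$, where $v^0$ contains the $2k$ entries largest in absolute value, $v^1$ the next $2k$, and so on. Then $|v^j|\le\|v^{j-1}\|_1/\sqrt{2k}$ for $j\ge1$, and hence

$$\tfrac34|v^0|^2\le|B^Tv^0|^2=-\sum_{j\ge1}(B^Tv^0)^TB^Tv^j\le\tfrac14|v^0|\,\|v\|_1/\sqrt{2k}.$$

Thus $\|v^0\|_1\le\|v\|_1/3$. For $|T|\le2k$, it follows that

$$\sum_{j\in T}v_j\le\tfrac12\sum_{i\notin T}|v_i| .$$

So no such $v$ strictly separates the range of $B$ from the compact convex set

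$$\{z\mid z_j=1\text{ on }T,\ |z_i|\le1/2\text{ off }T\}.$$

The two sets therefore meet. □

**Lemma 4.3.** (*Face Lemma.*) Let $n\le m\le n^3$ and $\Delta=2000\,m\sqrt{L^3/n}$. With high probability, the following holds for all disjoint sets of rows $T,I$ such that $|T|\le n/2$ and $T$ has a center: every generating set for $I$ on $F_T$ has more than $|I|-\Delta$ vectors.

**Proof.** Write $B_i^T=g_i/|g_i|$, with independent standard Gaussian vectors $g_i$. By (2), we may assume that $|g_i|\le2\sqrt n$ for all $i$. Suppose that, for some $T$ and $I$, there is a generating set of $r\le|I|-\Delta$ vectors. In particular, $\Delta\le m$ and $r+1\le m$.

We apply the averaging lemma with a center $y$ for $T$, the orthogonal complement $E$ of the rows in $T$, and

$$\sigma^{-2}=20L,\qquad\Omega=\{\xi\in E\mid\sigma|B_i\xi|\le1/2,\ \forall i\}.$$

Here $d\ge n/2$ and $\Pr(\Omega)\ge1-2m^{-3/2}$, so that $\|M^{-1}\|\le2$. Put

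$$c_w=-2\sigma^{-1}M^{-1}b_w .$$

By (4), (5), and (6),

$$a_i=\sum_w\tfrac12p_{iw}c_w,\qquad\sum_w\tfrac12p_{iw}\le1,\qquad\sum_w\tfrac12p_{iw}|c_w|^2\le640L^2 .$$

Multiply these relations by $|g_i|/(2\sqrt n)\le1$. Let $G$ be the matrix whose rows are the projections on $E$ of $g_i/(2\sqrt n)$, $i\in I$, and let $Y$ have the rows $c_w^T$. We obtain

$$G=PY,\qquad P_{iw}\ge0,\qquad\sum_wP_{iw}\le1,\qquad\sum_wP_{iw}|c_w|^2\le640L^2 .$$

Next, we simplify $P$ by Maurey's sampling argument (Ref. 7). Put

$$t=\lceil2\cdot10^4\,mL^2/\Delta\rceil\le3\cdot10^4\,mL^2/\Delta .$$

For each $i$, make $t$ independent draws, each giving the unit vector $e_w$ with probability $P_{iw}$ and the zero vector with the remaining probability. Let their average be row $i$ of a matrix $P'$. Then

$$\mathbb E\|G-P'Y\|_F^2\le640\,mL^2/t<\Delta/16 .$$

Let $\Pi$ be the orthogonal projection of $R^I$ on the orthogonal complement of the columns of $P'$. It has rank at least $\Delta$, and for some outcome of the draws

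$$\|\Pi G\|_F^2<\Delta/16. \tag{8}$$

It remains to show that (8) is unlikely to hold for any $T,I,r,P'$. Fix these four objects, and condition on the rows in $T$. Then $4n\|\Pi G\|_F^2$ is a chi-square variable with at least $n\Delta/2$ degrees of freedom. By (2), the probability of (8) is at most $e^{-n\Delta/32}$. The number of choices of $T,I,r,P'$ is at most

$$3^m\,m\,m^{tm}\le e^{2tmL}\le\exp(6\cdot10^4\,m^2L^3/\Delta)\le e^{n\Delta/64}.$$

The union bound completes the proof. □

For a symmetric matrix $X$ and a unit row vector $a$, put

$$Q_X(a)=aXa^T-(\operatorname{tr}X)/n .$$

**Lemma 4.4.** Let $m\ge n$, $L\le\sqrt n/100$, and $\sigma^{-2}=20L$. With high probability, for every symmetric $X$ with $\|X\|\le1$ and $\|X\|_F^2\le16L$, fewer than $n^2$ rows satisfy

$$Q_X(B_i)\ge\sigma^2/4 .$$

**Proof.** The assumptions give

$$L/n\le\sigma^2/500. \tag{9}$$

Fix $X$, and let $X_0$ be its traceless part. Then $\|X_0\|\le2$ and $\|X_0\|_F^2\le16L$. Moreover, $Q_X(B_i)$ is distributed as $g^TX_0g/|g|^2$, with $g$ standard Gaussian. Diagonalizing $X_0$ and using

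$$\mathbb Ee^{u(g_1^2-1)}\le e^{2u^2},\qquad|u|\le1/4,$$

we find that $\mathbb E\exp(g^TX_0g/8)\le e^{L/2}$. Hence $\Pr(g^TX_0g\ge28L)\le m^{-3}$. Since $56L/n<\sigma^2/8$ by (9), it follows from (2) that

$$\Pr\big(Q_X(B_i)\ge\sigma^2/8\big)\le m^{-3}+e^{-n/16}\le m^{-2}.$$

The matrices under consideration have a $(\sigma^2/16)$-net in the operator norm with at most $(641L)^{n^2}$ elements. Passing to a nearest net element changes $Q_X$ by at most $\sigma^2/8$. The probability that the assertion fails is thus at most

$$(641L)^{n^2}\,m^{n^2}\,m^{-2n^2},$$

which tends to zero. □

The main theorem now follows.

**Theorem 4.1. Threshold Theorem.** There are absolute constants $c,C>0$ such that a random system (1) has the following properties with high probability:

(i) if $n\le m\le cn^{5/2}(\log n)^{-7/2}$, then $\operatorname{xc}(S)=m$;

(ii) if $n^C\le m\le e^n$, then $\operatorname{xc}(S)\le m\exp(-c(\log m)^2/n)<m$;

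(iii) if $n\le m\le\exp(c\sqrt n)$, then $\operatorname{xc}(S)\ge m/n^2$.

**Proof.** *Part (i).* Assume the conclusions of Lemmas 4.2 and 4.3, with $k$ and $\Delta$ as defined there. For $c$ small enough,

$$k^2-k\ge\Delta. \tag{10}$$

Suppose that there is a generating set of fewer than $m$ vectors. As long as some vector has exactly one nonzero entry, delete that vector and delete the corresponding row from all vectors. Discard zero vectors as well. We end with a nonempty set $J$ of rows and a generating set for $J$ on $S$. It has fewer than $|J|$ vectors, each with at least two nonzero entries.

We claim that, if $T\subset J$, $|T|<k$, and $i\in J\setminus T$, then at least $k$ of these vectors vanish on $T$ and are positive in row $i$. Suppose not. From each such vector, choose a row other than $i$ in which it is positive. Adding these rows to $T$ gives a set $T'$ with $|T'|\le2k$ and $i\notin T'$. At a center for $T'$, the slack is zero on $T'$ and positive in row $i$. Hence some vector vanishes on $T'$ and is positive in row $i$, which contradicts the construction of $T'$.

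With $T$ empty, the claim shows that $|J|>k$. Now build a set $T$ of $k$ rows of $J$, one row at a time. By the claim, each new row is covered by at least $k$ vectors that vanish on the earlier ones. So at least $k^2$ vectors do not vanish on $T$.

None of these vectors can be used at a point of $F_T$. Therefore $I=J\setminus T$ has a generating set on $F_T$ with fewer than

$$|J|-k^2=|I|-(k^2-k)$$

vectors. By (10), this contradicts the face lemma. The factorization lemma gives $\operatorname{xc}(S)=m$.

*Part (ii).* Take $C=300/\gamma$, with $\gamma$ as in Lemma 4.1. That lemma and the compression theorem give

$$\operatorname{xc}(S)\le m\exp\big(-c_0\gamma L^2/(64n)\big).$$

*Part (iii).* Let $c\le1/100$, and assume the conclusion of Lemma 4.4. Take a generating set of $r\le\operatorname{xc}(S)\le m$ vectors. Apply the averaging lemma with $y=0$, $E=R^n$, $\sigma^{-2}=20L$, and

$$\Omega=\{\xi\mid|\xi|^2\le4n,\ \sigma|B_i\xi|\le1,\ \forall i\}.$$

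Since $1-\Pr(\Omega)\le2m^{-9}+e^{-n/2}$, the eigenvalues of $M$ lie in $[1-1/n,1]$.

Fix a row $i$. By the first two identities in (4) and the Cauchy–Schwarz inequality,

$$\sum_wp_{iw}(B_ib_w)^2\ge\sigma^2(1-1/n)^2\ge\sigma^2-1/n .$$

The third identity then yields

$$\sum_wp_{iw}B_i\Sigma_wB_i^T\le1-\sigma^2+1/n .$$

On the other hand, its trace, together with (5) and (6), yields

$$\sum_wp_{iw}\operatorname{tr}\Sigma_w\ge n-1-2\log(2r+2)\ge n-3L .$$

So the variance in the direction $B_i$ is smaller, on average, than the variance in a typical direction:

$$\sum_wp_{iw}D_{iw}\ge\sigma^2-4L/n,\qquad D_{iw}=(\operatorname{tr}\Sigma_w)/n-B_i\Sigma_wB_i^T .$$

By the choice of $\Omega$, we have $D_{iw}\le4$. The terms with $p_{iw}<2m^{-2}$ thus contribute at most $8/m\le L/n$. In view of (9), there is an index $w=w(i)$ with

$$p_{iw}\ge2m^{-2},\qquad D_{iw}\ge\sigma^2/2 .$$

Let $1-\eta_1,\dots,1-\eta_n$ be the eigenvalues of $\Sigma_w$ for this $w$. For all $\eta<1$,

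$$-\eta-\log(1-\eta)\ge\tfrac14\min\{\eta^2,|\eta|\}.$$

Hence (5) gives

$$\sum_j\min\{\eta_j^2,|\eta_j|\}\le16L .$$

Write the identity matrix minus $\Sigma_w$ as $X_w+X_w'$, where $X_w$ carries the eigenvalues $\eta_j\ge-1$ and $X'_w$ carries the others. Then $\|X_w\|\le1$ and $\|X_w\|_F^2\le16L$. The matrix $X_w'$ is negative semidefinite, with trace at least $-16L$. Consequently,

$$Q_{X_w}(B_i)=D_{iw}-Q_{X'_w}(B_i)\ge\sigma^2/2-16L/n\ge\sigma^2/4 .$$

The matrix $X_w$ depends on $w$ only. By Lemma 4.4, each $w$ occurs as $w(i)$ for fewer than $n^2$ rows $i$. Thus $rn^2\ge m$. □

Parts (ii) and (iii) locate the onset of large savings for random systems with $n\le m\le e^n$. The ratio $m/\operatorname{xc}(S)$ is at most $n^2$ while $\log m\le c\sqrt n$. It exceeds every fixed power of $n$ when $\log m/\sqrt{n\log n}\to\infty$. Part (ii) also shows that $\operatorname{xc}(S)=o(m)$ as soon as $\log m/\sqrt n\to\infty$, and that a fixed power of $m$ is saved when $\log m$ is proportional to $n$.

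## 5. Relation with Existing Theory

Telgen (Ref. 1, Section 5) compares his minimal representations with the minimal similar representations of Shefi and Luenberger, in which the feasible set may be replaced by an invertible linear image. He concludes that the apparent gain of the latter is not real. Extended representations arise when invertibility is dropped. By Theorem 4.1, his conclusion then persists for random systems with up to $n^{5/2-o(1)}$ constraints, and fails for $n^C\le m\le e^n$. In the latter range, the gain requires neither symmetry nor any special relation among the coefficients.

For polygons, Shitov (Ref. 3) proved $\operatorname{xc}(S)\le\lceil6m/7\rceil$. The work closest to ours is that of Kwan, Sauermann, and Zhao (Ref. 4). They treat the polar of our random polytope and prove $\operatorname{xc}(S)=\Theta(\sqrt m)$ for fixed $n$, with constants depending on $n$. Their construction covers the sphere by small caps, so it needs $m$ to be at least exponential in $n$. Sharing one vector among rows in distant parts of the system, as in kind (b) of the repair lemma, is an idea taken from their construction.

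The classes in that lemma form a Kautz–Singleton code (Ref. 8). The rejection sampling in the dictionary lemma is familiar from channel simulation (Ref. 9). We know of no earlier upper bound below $m$ for random systems with subexponentially many constraints in growing dimension.

Two kinds of lower bounds were available. The first kind counts parameters (Refs. 10 and 11). Padrol (Ref. 11) obtains

$$\operatorname{xc}(S)\ge2\sqrt{n(m-1)}-n+1$$

for generic polytopes, which proves exact minimality up to about $m=n+2\sqrt n$. Litvak, Rudelson, and Tomczak-Jaegermann (Ref. 12) prove a counting bound of similar order for approximations of random polytopes. These arguments stop near the square root of $mn$, whereas part (iii) loses only the factor $n^2$.

The second kind uses the zero pattern of the slacks. Fiorini, Kaibel, Pashkovich, and Theis (Ref. 13) show that a $k$-neighborly polytope with $m$ vertices has extension complexity $m$ when $m$ is at most about $k^2/2$. By polarity and Lemma 4.2, this covers random systems with up to a constant times $(n/\log n)^2$ constraints. The claim in the proof of part (i) is a form of their argument. They also show that the rectangle covering bound, which rests on zero patterns alone, is $O(n^2\log m)$ for simple polytopes. Part (i) passes this limit by combining zero patterns with the face lemma.

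Entropy estimates for nonnegative factorizations, of which (5) is an instance, were used by Braverman and Moitra (Ref. 14). The comparison of variances in part (iii) is related to the correlation inequality of Chakrabarti and Regev (Ref. 15).

Several questions are not settled here. We have not determined the exponent at which the first saving occurs. It lies between $5/2$ and the constant $C$, which is very large in our proof. We do not know whether $\operatorname{xc}(S)/m$ stays bounded away from zero throughout the range of part (iii), and we prove no lower bound matching part (ii) beyond that range. Finally, our measure of size, like Telgen's, is the number of constraints. The shorter systems have more variables, and we do not claim that they are easier to solve.
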